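# Collapse of the Bulk in Temporally Correlated Random Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study symmetric $N\times N$ matrices $S$ whose rows, from the diagonal on, are independent copies of a stationary Gaussian sequence of variance $1/N$. The spectral measure $\nu$ of the sequence is arbitrary. We determine the order of magnitude of the bulk eigenvalues from the Poisson integral of $\nu$, at finite $N$ and with constants independent of $\nu$. The bulk can collapse to the origin, but never below the scale $N^{-1/2}$. The matrix $\sqrt N S$ has a limiting spectral distribution if and only if $\nu$ satisfies the Simon–Wolff condition. For correlations $(1+t)^{-\gamma}$, we show that $\gamma_c=1/2$ is the threshold for stability of the bulk under small relative perturbations of the covariance. The bulk is stable for $\gamma>1/2$. For $\gamma\le1/2$, an arbitrarily small perturbation can collapse it to the scale $N^{-1/2}$, and for $\gamma<1/2$ to the scale $N^{-a}$ for any $a\in(0,1/2]$.

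## I. Introduction

The eigenvalues of a Wigner matrix with entries of variance $1/N$ are of order one. Correlations between the entries usually change the shape of the spectrum and leave this scale intact. Sufficiently strong correlations can change the scale as well.

Hisakado and Kaneko [1] studied matrices whose rows are independent stationary Gaussian sequences with covariance $d_t=\rho^t$ or $d_t=(1+t)^{-\gamma}$. They showed that the fourth moment diverges for $\gamma\le1/2$. They also observed numerically that the spectral distribution collapses to $\delta_0$ in the Volterra limit $\rho=1$, where each row is constant. We ask how far such a collapse can go, which covariances produce it, and whether $\gamma_c=1/2$ is a threshold for the bulk itself.

We answer these questions for all stationary Gaussian rows. A uniform Wegner estimate shows that the bulk never falls below the scale $N^{-1/2}$ (Theorem 1). Our main result compares products of eigenvalues with the Poisson integral of the spectral measure, and so locates the bulk at whatever scale it lies (Theorem 2). The smallest scale is attained exactly under the condition that Simon and Wolff [2] introduced for rank-one perturbations (Theorem 4). Finally, we construct covariances asymptotic to $t^{-\gamma}$ whose bulk collapses, and show that this is possible exactly for $\gamma\le1/2$ (Theorem 6).

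Earlier work on the bulk of correlated matrices concerns the Wigner scale. The Dyson-equation theory [3] assumes flatness. Merlevède and Peligrad [4] treat independent stationary rows that are regular, and hence have a spectral density. The closest work is that of Chakrabarty, Hazra and Sarkar [5] on a related model built from a Gaussian field on $\mathbb Z^2$. They show that the absolutely continuous part of the spectral measure determines the limiting distribution and that the atoms produce large eigenvalues. They exclude a singular continuous part. The Wegner estimate of [6] requires a GOE or GUE component, and the determinant asymptotics for correlated Gaussian matrices in [7] require mean-field conditions. Our setting includes rows that are completely predictable from finitely many entries.

Several ideas in the proofs are borrowed. Comparing a Gaussian determinant with its second moment up to a factor $e^{O(N)}$ follows Barvinok [8]. The minimization in Appendix B is a capacity of the kind introduced by Gurvits, and is close to those in [9, 10]. We also use Szegő's extremal argument, dyadic matching as in [11], and randomly shifted dyadic grids.

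Section II gives the general estimates. Section III treats the strong correlation limit, Section IV treats power-law decay, and Section V concludes. Theorem 2 is proved in Appendices A and B, and Appendix C shows that its error term is needed.

## II. The Row-Independent Ensemble with General Correlations

### A. Definitions

We write $\int g$ for the mean of $g$ over the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $|\cdot|$ for normalized Lebesgue measure or for cardinality. Put $[N]=\{1,\dots,N\}$. Outside Section IV, $C$ and $c$ denote positive absolute constants.

**Definition 1.** Let $\nu$ be a symmetric probability measure on $\mathbb T$. Let $\eta_1,\eta_2,\dots$ be independent centered stationary Gaussian sequences with covariance $d_t=\int e^{\mathrm it\phi}d\nu(\phi)$. Set
$$M_{ij}=M_{ji}=\eta_i(j)\quad(1\le i\le j\le N),\qquad S=M/\sqrt N .$$
Let $s_1\ge\dots\ge s_N$ be the absolute values of the eigenvalues of $M$. The bulk of $M$ *has scale* $b_N$, and that of $S$ has scale $b_N/\sqrt N$, if
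$$\lim_{A\to\infty}\limsup_{N\to\infty}\frac1N\,\mathbb E\,\#\{j:s_j\notin[b_N/A,\,Ab_N]\}=0 .$$

**Definition 2.** Put
$$V_N(\theta)=\int\frac{d\nu(\phi)}{N^{-2}+|e^{\mathrm i\theta}-e^{\mathrm i\phi}|^2},\qquad V(\theta)=\int\frac{d\nu(\phi)}{|e^{\mathrm i\theta}-e^{\mathrm i\phi}|^2}.$$
Let $v_N$ be the decreasing rearrangement of $V_N$ on $(0,1)$.

Clearly $V_N\uparrow V$, and
$$\tfrac15\le V_N\le N^2,\qquad V_n\ge(n/N)^2V_N\quad(n\le N).\tag{1}$$
Let $\mathsf P_r$ be the Poisson kernel, and let $r\in(0,1)$ solve $(1-r)^2=r/N^2$. Then
$$V_N=\frac r{1-r^2}\,\mathsf P_r*\nu .\tag{2}$$
Hence $\int V_N\le CN$. By Fatou's theorem, $V_N/N\to f/2$ a.e., where $f$ is the density of the absolutely continuous part of $\nu$.

Let $\xi_i=\sum_{j=i}^N\eta_i(j)e_j$, and let $U$ be the upper triangular matrix with rows $\xi_i^T$. With $\tilde\xi_i=\xi_i-\frac12\eta_i(i)e_i$,
$$M=\sum_i\big(e_i\tilde\xi_i^T+\tilde\xi_ie_i^T\big).\tag{3}$$
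We write $\xi_i$ as a linear image of a standard Gaussian vector $g_i$. Since $g_i$ enters only one row and one column, every minor of $M$ has degree at most two in $g_i$. We use the Carbery–Wright inequality [12]: a nonzero polynomial $P\ge0$ of degree at most four in a Gaussian vector satisfies
$$\mathbb P(P\le\delta\,\mathbb EP)\le C\delta^{1/4}.\tag{4}$$

### B. A Universal Lower Bound

**Theorem 1.** For all $\nu$, $N$, $\lambda\in\mathbb R$ and $s>0$, the expected number of eigenvalues of $M$ in $[\lambda-s,\lambda+s]$ is at most $CNs^{1/6}$. In particular,
$$\mathbb E\sum_j\log^+(1/s_j)\le CN.\tag{5}$$

*Proof.* We may assume $s\le1$. Put $H=M-\lambda$ and $R=s^2(s^2+H^2)^{-1}$. It suffices to bound $\mathbb E\operatorname{Tr}R$.

*Step 1 (a gradient bound).* Let $F(H)=\bigoplus_{m=0}^Ns^{N-m}\wedge^mH$, with the Hilbert–Schmidt norm. For complex $H$ we have $\|F\|^2=\det(s^2+H^*H)$, and $F$ is holomorphic. So for real symmetric $X$, with derivatives taken at $w=0$,
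$$\frac{\|\partial_wF(H+wX)\|^2}{\|F\|^2}\ge\partial_w\partial_{\bar w}\log\det\big(s^2+(H+\bar wX)(H+wX)\big)=s^{-2}\operatorname{Tr}(XRXR).$$
For $X=e\xi^T+\xi e^T$, the last trace is at least $2(e^TRe)(\xi^TR\xi)$.

Let $\eta'$ be an independent copy of $\eta_1$. For fixed $M$, define
$$a_i=\eta'(i)R^{1/2}e_i,\qquad b_i=\tfrac12a_i+\sum_{j>i}a_j .$$
These are elements of the Hilbert space of square integrable $\mathbb R^N$-valued functions of $\eta'$, and $\|a_i\|^2=R_{ii}$. Take $X$ to be the $i$-th term of (3), formed from $\eta'$, and average over $\eta'$. This gives
$$\|a_i\|\|b_i\|\le s\,\|\nabla_{g_i}F\|/\|F\|.$$

Let $\mathbb E_i$ denote expectation over $g_i$. Since $F$ has degree at most two in $g_i$, its Hermite expansion gives $\mathbb E_i\|\nabla_{g_i}F\|^2\le2\mathbb E_i\|F\|^2$. By (4), $\mathbb E_i\|F\|^{-2/5}\le C(\mathbb E_i\|F\|^2)^{-1/5}$. Hölder's inequality now yields
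$$\mathbb E\,(\|a_i\|\|b_i\|)^{1/3}\le Cs^{1/3}.\tag{6}$$

*Step 2 (a deterministic bound).* Put $y_i=\sum_{j\ge i}a_j$, so that $a_i=y_i-y_{i+1}$ and $2b_i=y_i+y_{i+1}$. Let $W\subset[N]$ be an interval of length at most $\ell$, and let $q$ be the first index after it. Let $\pi$ be the projection onto $y_q^\perp$. Since
$$\|\pi y_i\|^2-\|\pi y_{i+1}\|^2=2\langle\pi a_i,\pi b_i\rangle$$
and $\pi y_q=0$, we have $\|\pi y_i\|^2\le2\sum_{j\in W}\|a_j\|\|b_j\|$ for $i\in W$. Therefore
$$\|\pi a_i\|^2\le\min\Big(1,\,8\sum_{j\in W}\|a_j\|\|b_j\|\Big)\le2\sum_{j\in W}(\|a_j\|\|b_j\|)^{1/3}.$$
The vectors $\eta'(i)e_i$ are orthonormal and $R\le1$. By Bessel's inequality, the squared components of the $a_i$ along $y_q$ sum to at most one. They vanish for $q=N+1$.

Cut $[N]$ into consecutive intervals of length $\ell$, the last possibly shorter. By (6),
$$\mathbb E\operatorname{Tr}R\le N/\ell+C\ell Ns^{1/3}.$$
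Take $\ell=\lceil s^{-1/6}\rceil$. Integrating the resulting bound at $\lambda=0$ against $ds/s$ gives (5). ∎

### C. The Scale of the Bulk

**Theorem 2.** For all $\nu$ and $1\le m<N$,
$$-C-\log\frac N{N-m}\;\le\;\frac1N\,\mathbb E\log(s_1\cdots s_m)-\int_0^{m/2N}\log v_N(q)\,dq\;\le\;C .$$
The upper bound also holds for $m=N$.

The proof is in Appendices A and B. Informally, $s_{2k}$ is comparable to $v_N(k/N)^{1/2}$. Each frequency contributes two eigenvalues, one through $U$ and one through $U^T$, so only the larger half of the values of $V_N$ matters.

**Corollary 3.**

(a) Let $1\le m<N$, $t=v_N(m/2N)^{1/2}$ and $A>1$. Then
$$\mathbb E\,\#\{j\le m:s_j\le t/A\}+\mathbb E\,\#\{j>m:s_j\ge At\}\le\frac{N}{\log A}\Big(C+\log\frac N{N-m}\Big).$$

(b) Allow $\nu$ to depend on $N$, and let $b_N>0$. Suppose that the law of $V_N(\theta)/b_N^2$, for uniform $\theta$, converges weakly on $[0,\infty]$ to $\chi$. Then every limit point $\mu$ on $[0,\infty]$ of the mean empirical law of $s_j/b_N$ satisfies
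$$\mu(\{\infty\})=\min\{1,2\chi(\{\infty\})\},\qquad\mu((0,\infty])=\min\{1,2\chi((0,\infty])\}.$$

*Proof.* We have the identity
$$\sum_{j\le m}\log^+\frac t{s_j}+\sum_{j>m}\log^+\frac{s_j}t=\sum_j\log^+\frac{s_j}t-\sum_{j\le m}\log\frac{s_j}t .$$
By (A3) in Appendix A and Theorem 2, its expectation is at most $N(C+\log\frac N{N-m})$. This proves (a).

For (b), fix $q\in(0,1)$ and take $m=\lfloor qN\rfloor$. The ratio $t/b_N$ tends to infinity if $q<2\chi(\{\infty\})$, and is bounded if $q>2\chi(\{\infty\})$. It is bounded away from zero if $q<2\chi((0,\infty])$, and tends to zero if $q>2\chi((0,\infty])$. Apply (a), and let first $N$ and then $A$ tend to infinity. ∎

In particular, the bulk of $M$ has scale $b_N$ whenever $V_N/b_N^2$ and its reciprocal are both tight.

**Remark 1.** For fixed $\nu$ and $b_N=\sqrt N$, the fraction of eigenvalues of $S$ that stay of order one is $\min\{1,2p\}$, where $p=|\{f>0\}|$. Thus the spectral distribution of $S$ tends to $\delta_0$ exactly when $\nu$ is singular. The scalar self-consistent equation proposed in [1] would force an atom of mass at least $1-p$ at zero. It therefore does not extend to general $\nu$, and we do not use it.

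## III. The Strong Correlation Limit

### A. The Simon–Wolff Criterion

The Volterra limit of [1] is the case $\nu=\delta_0$. We now find all measures that collapse the bulk as far as it does.

**Theorem 4.** For fixed $\nu$, the following are equivalent.

1. The empirical spectral distribution of $M=\sqrt NS$ converges weakly in probability to a nonrandom probability measure on $\mathbb R$.
2. The mean spectral distribution of $M$ is tight along some subsequence.
3. $V(\theta)<\infty$ for almost every $\theta$.

When they hold, the limit has no atoms and the bulk of $S$ has scale $N^{-1/2}$. In general, the fraction of eigenvalues of $M$ that escape to infinity is $\min\{1,2|\{V=\infty\}|\}$.

*Proof.* Corollary 3(b) with $b_N=1$ gives the last statement and the implication $2\Rightarrow3$. The implication $1\Rightarrow2$ is clear. Given 1, Theorem 1 excludes atoms and gives the scale. It remains to prove $3\Rightarrow1$.

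Put $k_\theta(\phi)=(1-e^{\mathrm i(\phi-\theta)})^{-1}$. Its squared norm in $L^2(\nu)$ is $V(\theta)$. Fix $\epsilon\in(0,1)$. By separability, there are a subspace $\mathcal L\subset L^2(\nu)$ of finite dimension $r$ and a set $\Theta$ with $|\Theta|\ge1-\epsilon$ such that $\operatorname{dist}(k_\theta,\mathcal L)\le\epsilon$ on $\Theta$.

Fix an integer $\ell>r/\epsilon$. Let $M^{(\ell)}$ be the block diagonal part of $M$, with blocks of length $\ell$. Then $M-M^{(\ell)}=W+W^*$, where row $i$ of $W$ is $(\eta_i(j)1_{j\ge a})_j$ and $a=a(i)$ is the first index after the block of $i$.

Let $Z_i$ be the isometry on $L^2(\nu)$ that sends $e^{\mathrm ij\phi}$ to $\eta_i(j)$. Put $u_\theta=N^{-1/2}(e^{-\mathrm ij\theta})_{j\le N}$. Summing a geometric series gives, for $\theta\in\Theta$,
$$(Wu_\theta)_i=N^{-1/2}Z_i\Big[\big(e^{\mathrm ia(\phi-\theta)}-e^{\mathrm i(N+1)(\phi-\theta)}\big)k_\theta\Big].$$
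The vectors $u_\theta$ with $\theta\in\tau+2\pi\mathbb Z/N$ form an orthonormal basis. Choose $\tau$ so that at most $\epsilon N$ of these points lie outside $\Theta$.

In the other columns, replace $k_\theta$ by its projection onto $\mathcal L$. Each block of rows then has rank at most $2r$, and each entry changes by a variable with second moment at most $4\epsilon^2/N$. Hence $W=W_1+W_2$ with
$$\operatorname{rank}W_1\le\epsilon N+2r\lceil N/\ell\rceil,\qquad\mathbb E\|W_2\|_{\rm HS}^2\le4\epsilon^2N.$$

For Hermitian $X,Y$, the Lévy distance between their spectral distributions is at most $\operatorname{rank}(X-Y)/N$, and its cube is at most $\|X-Y\|_{\rm HS}^2/N$ [13, Appendix A]. By the law of large numbers, the spectral distribution of $M^{(\ell)}$ converges to a nonrandom law $\mu_\epsilon$. So for large $N$, the expected Lévy distance from the spectral distribution of $M$ to $\mu_\epsilon$ is at most $C\epsilon^{2/3}$. The laws $\mu_\epsilon$ are therefore Cauchy as $\epsilon\to0$. The Lévy metric is complete, and 1 follows. ∎

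Condition 3 holds whenever $\nu$ is supported on a closed set of measure zero.

### B. Approach to the Volterra Limit

**Corollary 5.** Let $d_t=\rho^t$ with $0\le\rho\le1$, or $d_t=(1+t)^{-\gamma}$ with $\gamma>0$. The parameter may depend on $N$ in any way. Then the bulk of $S$ has scale $\sqrt{N^{-1}+1-d_1}$.

*Proof.* For $d_t=\rho^t$ we have $\mathsf P_r*\nu=\mathsf P_{r\rho}$. By (2),
$$c\,\big(1+N(1-d_1)\big)\le V_N(\theta)\le C\,\frac{1+N(1-d_1)}{|1-e^{\mathrm i\theta}|^2}.$$
These bounds are preserved under mixtures. As noted in [1],
$$(1+t)^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty e^{-xt}\,x^{\gamma-1}e^{-x}dx\tag{7}$$
is such a mixture. Apply Corollary 3. ∎

Thus these two families reach the Volterra scale exactly when $N(1-\rho)$, respectively $N\gamma$, stays bounded.

## IV. Power-Law Decay

### A. The Threshold $\gamma_c=1/2$

Let $d_t=(1+t)^{-\gamma}$ with $\gamma>0$ fixed. By Corollary 5, the bulk of $S$ has scale one on both sides of $\gamma=1/2$. What changes at this point is its stability.

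Call a covariance $d'$ a *$\delta$-perturbation* of $d$ if $d'_0=1$, $|d'_t/d_t-1|\le\delta$ for all $t$, and $d'_t/d_t\to1$. Let $S'$ be the corresponding matrix. Constants in this section may depend on $\gamma$, $a$ and $\delta$.

**Theorem 6.** Let $0<\delta<1$.

1. If $\gamma>1/2$, then for every $\delta$-perturbation and every $N$, the matrices can be coupled so that their ordered eigenvalues satisfy
$$\frac1N\,\mathbb E\sum_j(\lambda_j(S')-\lambda_j(S))^2\le\delta\sqrt{2\zeta(2\gamma)}.$$
Moreover, the spectral distribution of $S'$ does not tend to $\delta_0$.
2. If $\gamma\le1/2$, there is a $\delta$-perturbation for which $\sqrt NS'$ has an atomless limiting spectral distribution.
3. If $\gamma<1/2$, then for every $a\in(0,1/2)$ there is a $\delta$-perturbation for which the bulk of $S'$ has scale $N^{-a}$.

**Remark 2.** By Wick's formula, $\mathbb E\operatorname{Tr}S^{2k}$ is a homogeneous polynomial of degree $k$ in the $d_t$ with nonnegative coefficients. A $\delta$-perturbation therefore changes it by a factor between $(1-\delta)^k$ and $(1+\delta)^k$, for every $N$. So for $\gamma\le1/2$ the bulk can shrink by $\sqrt N$ while the expected moments of any fixed order hardly change.

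*Proof of part 1.* Both covariances are square summable, so they have spectral densities $f$ and $f'$. By Parseval's identity, $\|f-f'\|_2\le\delta\sqrt{2\zeta(2\gamma)}$. Generate both processes from the same white noise with the filters $\sqrt f$ and $\sqrt{f'}$. The difference of the entries of $M$ and $M'$ has variance
$$\int(\sqrt f-\sqrt{f'})^2\le\|f-f'\|_1\le\|f-f'\|_2 .$$
The Hoffman–Wielandt inequality gives the bound, and Remark 1 gives the last claim. ∎

### B. Complete Collapse

We use the Ivašev-Musatov theorem in Körner's form [14]: there is a probability measure $\omega$ on $\mathbb T$, supported on a closed null set, with $\hat\omega(t)=O((|t|\log|t|)^{-1/2})$. For a signed measure put $\|\mu\|_*=\sup_t(1+|t|)^{1/2}|\hat\mu(t)|$.

**Lemma 7.** Let $g\ge0$ be even, integrable and smooth on $\mathbb T\setminus\{0\}$, and let $\delta>0$. There is a symmetric positive measure $\nu_g$ of mass $\int g$, supported on a closed null set, such that
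$$\|\nu_g-g\|_*\le\delta,\qquad\hat\nu_g(t)-\hat g(t)=o(|t|^{-1/2}).$$

*Proof.* Let $\omega_q$ be the convolution of $\omega$ with the uniform measure on $2\pi\mathbb Z/q$. It has closed null support, and $\hat\omega_q=\hat\omega\,1_{q\mathbb Z}$. For smooth $h\ge0$,
$$\widehat{h\omega_q}(t)-\hat h(t)=\sum_{u\in q\mathbb Z\setminus\{0\}}\hat\omega(u)\,\hat h(t-u).$$
We have $1+|t|\le(1+|u|)(1+|t-u|)$, and $\hat h$ decays rapidly. So this difference is $o(|t|^{-1/2})$, and $\|h\omega_q-h\|_*\to0$ as $q\to\infty$. Both properties persist when $h\omega_q$ is rescaled to have mass $\int h$, since the scaling factor tends to one.

By a partition of unity, write $g=\sum_{j\ge1}h_j$ with $h_j\ge0$ smooth and with supports shrinking to $0$. Approximate each $h_j$ as above with error at most $2^{-j}\delta$. Sum these measures and symmetrize. The supports accumulate only at $0$, so their union with $\{0\}$ is closed and null. ∎

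*Proof of part 2.* By (7), the spectral density $f_\gamma$ of $d$ is a mixture of Poisson kernels. Hence it is smooth away from $0$ and bounded below by a positive constant. Apply Lemma 7 to $g=f_\gamma$. Since $(1+t)^{-1/2}\le d_t$, the result is a $\delta$-perturbation. Its support is closed and null, so Theorem 4 applies. ∎

### C. Intermediate Scales

*Proof of part 3.* Fix $\gamma<\beta<1/2$. We need a probability measure $\sigma$ on $[0,1]$ with $|\hat\sigma(x)|\le C(1+|x|)^{-\beta}$, whose support $E$ has upper box dimension less than one.

By Kahane's theorem [15, Ch. 17], the Brownian image of the natural measure on a self-similar Cantor set of dimension $\beta'\in(\beta,1/2)$ has this decay almost surely. By Hölder continuity of the path, its support has upper box dimension at most $2\beta'$. We rescale it into $[0,1]$. Fix $\kappa\in(0,1)$ so small that $\operatorname{dist}(\cdot,E)^{-2\kappa}$ is locally integrable.

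*Step 1 (building blocks).* Let $q=2^j$, $j\ge0$. For $Y_0,\dots,Y_{q-1}\in[0,1]$, let $\sigma_j$ be the law of $\frac{2\pi}q(X+l+Y_l)$. Here $X\sim\sigma$, and $l$ is independent and uniform on $\{0,\dots,q-1\}$.

For independent uniform $Y_l$, the average $q^{-1}\sum_le^{2\pi\mathrm it(l+Y_l)/q}$ has mean zero for every integer $t\ge1$. By Hoeffding's inequality and a union bound, we can fix the $Y_l$ so that it is at most $C\sqrt{\log(t+1)/q}$ for all such $t$. Then, uniformly in $j$,
$$|\hat\sigma_j(t)|\le C\sqrt{\log(t+1)}\;q^{-1/2}(1+t/q)^{-\beta}\le C\sqrt{\log(t+1)}\;t^{-\beta}.\tag{8}$$

*Step 2 (their potentials).* Write $V_N[\cdot]$ and $V[\cdot]$ to show the dependence on the measure. Every point has $\sigma_j$-mass at least $1/q$ within distance $C/q$. So $V_N[\sigma_j]\ge cq$ for $q\le N$.

Extend $Y_l$ periodically. The identity $|1-e^{\mathrm i\psi}|^{-2}=\sum_{n\in\mathbb Z}(\psi-2\pi n)^{-2}$ gives
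$$V[\sigma_j](2\pi x/q)\le q\sum_{l\in\mathbb Z}\operatorname{dist}(x-l-Y_l,E)^{-2}.$$
The terms with $|x-l|>3$ have bounded sum. The $\kappa$-th powers of the others have bounded integral on each unit interval. Together with $\int V_N[\sigma_j]\le CN$, this gives
$$\int V_N[\sigma_j]^\kappa\le C\min(q,N)^\kappa .$$

*Step 3 (the mixture).* Let $\nu_a$ be the symmetrization of $\sum_j2^{-2aj}\sigma_j$, normalized to mass one. The term with $q\le N<2q$ and the subadditivity of $x\mapsto x^\kappa$ give
$$V_N[\nu_a]\ge cN^{1-2a},\qquad\int V_N[\nu_a]^\kappa\le CN^{(1-2a)\kappa}.$$
Take $0<\epsilon<\inf f_\gamma$, and apply Lemma 7 to $g=f_\gamma-\epsilon$ with error $\delta/2$. By (8), the measure $\nu_g+\epsilon\nu_a$ defines a $\delta$-perturbation once $\epsilon$ is small. Since $V[\nu_g]<\infty$ a.e., both $V_N/N^{1-2a}$ and its reciprocal are tight for this measure. Corollary 3 finishes the proof. ∎

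## V. Concluding Remarks

For independent stationary Gaussian rows, the distribution of one function, $V_N$, determines the scale of the bulk. The resulting regimes are collected in Table I.

| Row process | Bulk of $S$ |
|---|---|
| $p=\lvert\{f>0\}\rvert\ge1/2$ | scale $1$ |
| $0<p<1/2$ | a fraction $2p$ at scale $1$; the rest tends to $0$ |
| $\nu$ singular | tends to $0$, never below the scale $N^{-1/2}$ |
| $V<\infty$ a.e. | scale $N^{-1/2}$, with a limit law |
| $d_t\sim t^{-\gamma}$, $\gamma>1/2$ | no complete collapse |
| $d_t\sim t^{-1/2}$ | the scales $1$ and $N^{-1/2}$ both occur |
| $d_t\sim t^{-\gamma}$, $\gamma<1/2$ | every scale $N^{-a}$, $0\le a\le1/2$, occurs |

*Table I. Regimes of the bulk.*

We do not claim that the exponent $1/6$ in Theorem 1 is optimal. We have not treated intermediate scales at $\gamma=1/2$, and our results do not address edge fluctuations.

## Appendix A. The Mean Gram Matrix and the Upper Bound

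Put $\Sigma_i=\mathbb E\,\xi_i\xi_i^T$. For the ensemble of size $n$, let
$$K_n=\mathbb E\,U^TU=\sum_{i\le n}\Sigma_i=\big(d_{a-b}\min(a,b)\big)_{a,b\le n}.$$

**Lemma 8.** For $x\ge0$ and $0\le k\le n$,
$$\Big|\log\det(1+xK_n)-n\int\log(1+xV_n)\Big|\le Cn,\tag{A1}$$
$$\log\operatorname{Tr}\wedge^kK_n\ge n\int_0^{k/n}\log v_n-Cn.\tag{A2}$$

*Proof.* *Upper bound in (A1).* For $u_\theta=n^{-1/2}(e^{-\mathrm ij\theta})_{j\le n}$,
$$n\langle u_\theta,\Sigma_iu_\theta\rangle\le\int\min\big(n^2,\,4|e^{\mathrm i\theta}-e^{\mathrm i\phi}|^{-2}\big)d\nu(\phi)\le5V_n(\theta).$$
Apply Hadamard's inequality in the basis $u_\theta$, $\theta\in\tau+2\pi\mathbb Z/n$, and average over $\tau$.

*Lower bound in (A1).* The ratio $\det(1+xK_n)/\det(1+xK_{n-1})$ is the minimum of $\langle z,(1+xK_n)z\rangle$ over real vectors $z$ with $z_n=1$. Put $\varphi_l(w)=\sum_{j\le l}z_{n-j}w^j$. Then
$$\langle z,K_nz\rangle=\sum_{l<n}\|\varphi_l\|^2_{L^2(\nu)}.$$
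Let $l_0<n$ minimize $\|\varphi_l\|_{L^2(\nu)}$. Put $\varphi=\varphi_{l_0}$ and $r=1-1/n$. Since $1-r^2\ge1/n$,
$$\sum_{l\ge0}r^{2l}\|\varphi_{\min(l,l_0)}\|^2_{L^2(\nu)}\le2\langle z,K_nz\rangle .$$
We have $\sum_lw^l\varphi_{\min(l,l_0)}(e^{\mathrm i\phi})=\varphi(we^{\mathrm i\phi})/(1-w)$, and $|1-re^{\mathrm i\psi}|^2\le n^{-2}+|1-e^{\mathrm i\psi}|^2$. By Parseval's identity, the left side above is at least $\int|\varphi(re^{\mathrm i\theta})|^2V_n$. Also $|z|^2\ge\int|\varphi(re^{\mathrm i\theta})|^2$. Since $\varphi(0)=1$, Jensen's inequality and Jensen's formula give
$$2\langle z,(1+xK_n)z\rangle\ge\int|\varphi(re^{\mathrm i\theta})|^2(1+xV_n)\ge\exp\int\log(1+xV_n).$$
Multiply these bounds over the sizes $1,\dots,n$, and use (1) and $n!\ge(n/e)^n$. This proves (A1).

*Proof of (A2).* Let $\kappa_1\ge\dots\ge\kappa_n$ be the eigenvalues of $K_n$. They are positive, by (A1) with $x\to\infty$. For $k\ge1$ take $x=1/\kappa_k$. Then
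$$n\int_0^{k/n}\log(xv_n)-Cn\le\log\det(1+xK_n)\le\sum_{j\le k}\log(x\kappa_j)+n\log2 .$$
Finally, $\operatorname{Tr}\wedge^kK_n\ge\kappa_1\cdots\kappa_k$. ∎

*Proof of the upper bound in Theorem 2.* By Rotfel'd's inequality [16, Theorem IV.2.14], $X\mapsto\log\det(1+|X|)$ is subadditive on square matrices. Apply this to $M=U+U^T-\operatorname{diag}M$, and use $(1+y)^2\le2(1+y^2)$. For $t^2\ge1/5$, concavity of $\log\det$ gives
$$\mathbb E\sum_j\log^+\frac{s_j}t\le\log\det(1+t^{-2}K_N)+CN.$$
Take $t^2=v_N(m/2N)$. By (A1),
$$\mathbb E\sum_j\log^+\frac{s_j}t\le N\int_0^{m/2N}\log v_N-m\log t+CN.\tag{A3}$$
The left side is at least $\mathbb E\sum_{j\le m}\log(s_j/t)$. ∎

## Appendix B. The Lower Bound

The strategy is to pass from $M$ to a maximum of expected volumes, and from there to the minimum of a deterministic determinant. We bound the latter by a random tiling.

For $I\subset[N]$ write $e_I=\bigwedge_{i\in I}e_i$ and $\xi_I=\bigwedge_{i\in I}\xi_i$. For $s\ge1$ and $x\in(0,\infty)^N$, put
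$$\Pi(s)=\max_Is^{N-2|I|}\,\mathbb E|e_I\wedge\xi_I|^2,\qquad\mathcal P_s(x)=\det\Big(s+\sum_i\big(x_ie_ie_i^T+x_i^{-1}\Sigma_i\big)\Big).$$
Let $L_m=\mathbb E\log(s_1\cdots s_m)$, which is finite by (5).

### B.1 Reduction to volumes

**Lemma 9.** For each $1\le m\le N$ there is $s\ge1$ with
$$L_m+(N-m)\log s\ge\log\Pi(s)-CN .$$

*Proof.* *Step 1.* Let $P_i=\mathbb E[\|\wedge^kM\|_{\rm HS}^2\mid g_1,\dots,g_i]$. This is a nonnegative polynomial of degree at most four in $g_i$, and its mean over $g_i$ is $P_{i-1}$. By (4), $\mathbb E\log P_i\ge\mathbb E\log P_{i-1}-C$. Since $P_N\le2^N(s_1\cdots s_k)^2$,
$$\mathbb E\|\wedge^kM\|^2_{\rm HS}\le e^{2L_k+CN}.$$
Put $l_j=\mathbb E\log s_j$ and $s=\max(1,e^{l_m})$. The $l_j$ are decreasing. So by (5), for every $k$,
$$L_k+(N-k)\log s\le\sum_j\max(l_j,\log s)\le L_m+(N-m)\log s+CN.$$
Summing over $k$ in $\det(s^2+M^2)=\sum_ks^{2(N-k)}\|\wedge^kM\|_{\rm HS}^2$ gives
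$$\log\mathbb E\det(s^2+M^2)\le2L_m+2(N-m)\log s+CN.\tag{B1}$$

*Step 2.* Let $I$ attain $\Pi(s)$. The squared volume $|e_I\wedge\xi_I|^2$ is the sum of $(\det U_{IJ})^2$ over all $J$ disjoint from $I$ with $|J|=|I|$. Choose $J$ with
$$\mathbb E(\det U_{IJ})^2\ge2^{-N}\mathbb E|e_I\wedge\xi_I|^2.$$
The principal minor $\det M_{I\cup J}=\sum_\beta c_\beta g^\beta$ is a homogeneous polynomial in standard Gaussians. Projection onto the top Hermite degree gives
$$\mathbb E(\det M_{I\cup J})^2\ge\sum_\beta\beta!\,c_\beta^2 .$$
The right side is the second moment of the same polynomial in standard complex Gaussians. It decreases when we set $g_j=0$ for all $j\in J$. This makes the $J\times J$ block zero and the $I\times J$ block equal to $U_{IJ}$, so the minor becomes $\pm(\det U_{IJ})^2$.

The polynomial $\det U_{IJ}$ has degree at most one in each variable, so its real and complex second moments agree. By the Cauchy–Schwarz inequality,
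$$\mathbb E(\det M_{I\cup J})^2\ge\big(\mathbb E(\det U_{IJ})^2\big)^2.$$
Hence $\mathbb E\det(s^2+M^2)\ge4^{-N}\Pi(s)^2$. Combine this with (B1). ∎

### B.2 A deterministic minimization

**Lemma 10.** For $s\ge1$, $\ \min_x\mathcal P_s(x)\le e^{CN}\Pi(s)$.

*Proof.* *Step 1 (a determinantal process).* Write $\Sigma_i=\sum_lw_{il}w_{il}^T$. By the Cauchy–Binet formula, $\mathcal P_s(x)$ is a sum over subsets $\mathcal S$ of the list of vectors $x_i^{1/2}e_i$ and $x_i^{-1/2}w_{il}$. The weight of $\mathcal S$ is $s^{N-|\mathcal S|}|\bigwedge_{v\in\mathcal S}v|^2$.

The normalized weights define a determinantal process with a symmetric kernel. Its indicators are pairwise negatively correlated, so every count has variance at most its mean.

Let $A$ be the set of indices of the chosen $e_i$. Let $B$ be the multiset of first indices of the chosen $w_{il}$. Write $A(i)$ and $B(i)$ for the multiplicities, and $B!=\prod_iB(i)!$. Collecting terms gives
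$$\mathcal P_s(x)=\sum_{A,B}c(A,B)\prod_ix_i^{A(i)-B(i)},\qquad c(A,B)=\frac{s^{N-|A|-|B|}}{B!}\,\mathbb E|e_A\wedge\xi_B|^2 .$$
Here repeated indices in $B$ carry independent copies of $\xi_i$. To check the formula, expand each copy as $\sum_lg_lw_{il}$. A $b\times b$ standard Gaussian determinant has second moment $b!$, and distinct minors are uncorrelated.

Since $\mathcal P_s(x)\ge x_i+x_i^{-1}$ for each $i$, the minimum is attained. Take $x$ to be a minimizer. Differentiation gives $\mathbb EA(i)=\mathbb EB(i)\le1$. Consequently, for every interval $Q$,
$$\mathbb E\Big|\sum_{i\in Q}(A(i)-B(i))\Big|\le2\sqrt{|Q|}.\tag{B2}$$
The pair $(A,B)$ takes at most $2^N\binom{2N}N\le8^N$ values, so its entropy is at most $N\log8$. The terms in $\log x_i$ have mean zero, and therefore
$$\log\mathcal P_s(x)\le\mathbb E\log c(A,B)+N\log8.\tag{B3}$$

*Step 2 (matching $B$ to $A$).* Let $j_*=\lceil\log_2N\rceil$. At step $j=0,\dots,j_*$, in each dyadic interval of length $2^j$, match as many unmatched points of $B$ as possible with unmatched points of $A$. By (B2), the number $n_j$ of points of $B$ left after step $j$ satisfies $\mathbb En_j\le CN2^{-j/2}$.

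Put $\ell_b=2^j$ if $b\in B$ is matched at step $j$, and $\ell_b=2^{j_*+1}$ if it is never matched. Then
$$\mathbb E\sum_{b\in B}\log_2\ell_b=\sum_j\mathbb En_j\le CN.\tag{B4}$$

*Step 3 (moving the rows).* Fix $(A,B)$. If $b$ is matched with $a$, write $\xi_b=\xi'_a+\rho_b$, where $\xi_a'$ is the same stationary sequence cut at $a$ instead of $b$. Then $\mathbb E|\rho_b|^2=|a-b|\le\ell_b$. If $b$ is unmatched, put $\rho_b=\xi_b$, so that $\mathbb E|\rho_b|^2\le N\le\ell_b$.

Expand $e_A\wedge\xi_B$ into at most $2^N$ terms. Each has the form $\pm e_A\wedge\xi'_I\wedge\bigwedge\rho_b$, with $I\subset A$ and $|I|\le|B|$. Its norm is at most $|e_I\wedge\xi_I'|\prod|\rho_b|$. These factors are independent, and $\xi'_I$ has the law of $\xi_I$. Also $s^{N-|A|-|B|}\le s^{N-2|I|}$, because $s\ge1$. Thus
$$c(A,B)\le4^N\,\Pi(s)\prod_{b\in B}\ell_b .$$
Together with (B3) and (B4), this proves the lemma. ∎

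### B.3 A random tiling

**Lemma 11.** Let $0<\alpha<1/2$ and $\epsilon=1/2-\alpha$. For all $s\ge1$ and all $x$,
$$\frac1N\log\mathcal P_s(x)\ge(1-2\alpha)\log s+\int_0^\alpha\log v_N-\log\frac1\epsilon-C .$$

*Proof.* Put $u_i=s+x_i\ge s$. For an interval $Q$, let $D_Q$ be the determinant of the $Q\times Q$ block of $\sum_{i\in Q}(u_ie_ie_i^T+u_i^{-1}\Sigma_i)$. Then $\mathcal P_s(x)\ge D_{[N]}$.

Suppose $Q$ immediately precedes $Q'$. Within $Q\cup Q'$, the terms with $i\in Q'$ are supported on $Q'\times Q'$, and the other terms are positive semidefinite. Taking a Schur complement gives $D_{Q\cup Q'}\ge D_QD_{Q'}$. So for any tiling of $[N]$ by intervals,
$$\mathcal P_s(x)\ge\prod_QD_Q.\tag{B5}$$

*Step 1 (one tile).* Let $n\le N$ and $k=\lfloor\alpha n\rfloor$. In size $n$, the polynomial $\det(\operatorname{diag}u+\sum_iy_i\Sigma_i)$ is homogeneous and has nonnegative coefficients. Its coefficients of degree $k$ in $y$ sum to $\operatorname{Tr}\wedge^kK_n$, and there are at most $8^n$ of them. Keep the monomial with the largest coefficient, and set $y_i=1/u_i$.

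By (A2), (1) and stationarity, every interval $Q=\{a+1,\dots,a+n\}$ satisfies
$$\log D_Q\ge n\int_0^\alpha\log v_N-n\log\frac Nn-Cn+\sum_{i\in Q}\big(1-w^{(n)}_{i-a}\big)\log u_i.\tag{B6}$$
The weights $w^{(n)}_l\ge0$ do not depend on $a$, and they sum to $2k\le2\alpha n$. In particular, $w^{(1)}=0$.

*Step 2 (the tiling).* Shift the dyadic grid of $\mathbb Z$ by a uniform integer in $[0,2^{\lceil\log_2N\rceil})$. Independently, let $\delta=\epsilon2^{-\tau}$ with $\tau$ uniform on $[0,1]$. Put $h_i=\min(i,N+1-i)$ for $i\in\mathbb Z$.

Call a grid interval $Q$ admissible if $|Q|\le\delta\min_Qh$. Tile $[N]$ by the maximal admissible intervals, and by singletons at the remaining points. Let $n(i)$ be the length of the tile containing $i$, and let $w(i)$ be the weight of $i$ in (B6).

The parent of a tile is not admissible, so $2n(i)>\delta(h_i-2n(i))$. Hence
$$\delta h_i<2(1+\epsilon)\,n(i),\qquad\text{and}\quad n(i)\le\delta h_i\ \text{ if }n(i)\ge2.\tag{B7}$$
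In particular, $n(i)\ge\epsilon h_i/6$, and so
$$\sum_i\log\frac N{n(i)}\le N\log\frac1\epsilon+CN.\tag{B8}$$

*Step 3 (the mean weight).* Given $\delta$, the position of $i$ in its grid interval of length $2^j\le N$ is uniform. So each integer $j$ with $2^j\le\delta h_i<2^{j+1}(1+\epsilon)$ contributes at most $2\alpha$ to the conditional mean of $w(i)$. By (B7), no other $j$ contributes.

The variable $\log_2(\delta h_i)$ is uniform on an interval of length one. So the expected number of such integers is $1+\log_2(1+\epsilon)\le1+2\epsilon$. Therefore
$$\mathbb Ew(i)\le(1-2\epsilon)(1+2\epsilon)\le1.$$
Since $u_i\ge s\ge1$ and $\sum_iw(i)\le2\alpha N$,
$$\sum_i(1-\mathbb Ew(i))\log u_i\ge(1-2\alpha)N\log s.$$
Insert (B6) in (B5), average over the tiling, and use (B8). ∎

*Proof of the lower bound in Theorem 2.* Apply Lemmas 9, 10 and 11 in turn, with $\alpha=m/2N$. The terms $(N-m)\log s$ cancel. ∎

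## Appendix C. The Determinant and the Error Term

**Proposition 12.** For all $\nu$ and $N\ge3$,
$$\frac1N\,\mathbb E\log|\det M|=\int_0^{1/2}\log v_N+O(\log\log N),$$
with an absolute implied constant. The order of the error cannot be improved.

*Proof.* The upper bound is in Theorem 2. For the lower bound we may assume that $N$ is large, by (5) and (1). Use Theorem 2 with $N-m=\lceil N/\log N\rceil$. By (5), $L_N\ge L_m-CN$. By (1), the omitted part of the integral is bounded.

For sharpness, let $\nu$ be uniform on the half circle $[-\pi/2,\pi/2]$. On this arc $cn\le V_n\le Cn$, and off it $V_n$ is at most $C$ divided by the distance to the arc. So $\int_0^{1/2}\log v_N\ge\frac12\log N-C$.

Let $N=Ln$ with $n=4^L$. Cut $[N]$ into $L$ blocks of length $n$, and put $x_i=2^{L-b}$ on block $b$. By (3),
$$\pm M\le Y:=\sum_i\big(x_ie_ie_i^T+x_i^{-1}\tilde\xi_i\tilde\xi_i^T\big),$$
so $|\det M|\le\det Y$. Let $T=(d_{j-k})_{j,k\le n}$. The diagonal block of $\mathbb EY$ on which $x_i=x$ is at most $2(x+(K_n+nT)/x)$. Here $1\le x\le\sqrt n$.

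By Hadamard's inequality, as in Lemma 8, the logarithm of the determinant of this block is at most
$$n\int\log(x+V_n/x)+Cn\le\tfrac n2\log\tfrac nx+\tfrac n2\log x+Cn.$$
Jensen's and Fischer's inequalities now give
$$\frac1N\,\mathbb E\log|\det M|\le\tfrac12\log n+C\le\tfrac12\log N-\tfrac12\log\log N+C.\qquad∎$$

By (5), the same example shows that the term $\log\frac N{N-m}$ in Theorem 2 cannot be replaced by a constant.
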